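# How Few Agents Can Beat the Lottery? Optimal Network Scaling Laws for Memetic Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

Populations of language models can turn a slight preference into a unanimous decision. In Tanaka's Quantized Simplex Gossip (QSG), a diffusion approximation predicts that a well-mixed population needs about $\alpha/(mh)$ agents before a bias $h$ overcomes sampling noise. Here $\alpha$ is the adaptation rate and $m$ is the message length. We determine how far this law can be improved by changing only who listens to whom. Our setting is QSG with two labels, undecided initial beliefs, $0<\alpha<1$, and any fixed, strongly connected, weighted network.

For $0<mh\le1$, the smallest population that can select the favored label with probability at least $1-\delta>1/2$ has size
$$\frac{\log(1/(mh))}{\log(2/\alpha)}+O_{\alpha,\delta}(1).$$
A star with geometrically graded interaction rates achieves this size, and a determinant inequality shows that no network does better. For single-token messages, we find the exact supremum of the linear response to bias for every population size. Finally, $O(\log(2/(mh)))$ agents can decide within a number of interactions that is optimal up to an arbitrarily small power of $1/(mh)$.

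## 1. Introduction

When a group agrees, the outcome may reflect a shared preference or an accident of its early conversation. Naming games separate these possibilities, and populations of large language models (LLMs) that play them develop both conventions and collective biases [1]. Tanaka [2] introduced QSG to describe the competition between the two effects. Agents hold continuous beliefs and learn from sampled tokens. Sampling produces *memetic drift*, while a small tilt $h$ in the sampling produces selection. For $N$ uniformly mixing agents, the approximation in [2] makes the outcome a function of $mNh/\alpha$, so small groups are nearly fair lotteries.

Structured networks are left to future work in [2], and simulations with LLM-derived policies have since found that topology can change the speed of consensus and occasionally its winner [3]. This raises an extremal question: how small can a population be and still turn a weak bias into a near-certain outcome?

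Networks of speakers with continuous beliefs were studied earlier in the closely related utterance selection model [4]. Evolutionary graph theory has produced amplifiers of selection [5, 6], limits on amplification [7], and weak-selection formulas on general graphs [8]. That theory mainly concerns a rare mutant among individuals with discrete types.

The closest precedent for our answer comes from biochemical kinetics. Owen and Horowitz [9] bound the steady-state sensitivity of a finite Markov chain by a count of its states. They attain sensitivity exponential in the number of binding sites through *nested hysteresis*, which uses a hierarchy of timescales. We borrow the idea of that hierarchy. Their results do not answer our question, because a QSG agent has infinitely many states and our interaction rates cannot depend on those states. It is not evident that a fixed number of QSG agents has bounded sensitivity at all.

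For two labels, undecided initial beliefs, $0<\alpha<1$ and fixed networks, we prove the following.

1. **A ceiling for every network.** The response to bias is $O_\alpha(m(2/\alpha)^N)$ (Theorem 1).
2. **The optimal amplifier.** Graded stars attain this order. For $m=1$ they approach the exact supremum, which we compute (Theorem 2).
3. **A logarithmic crossover.** For $0<mh\le1$, we determine the minimum decisive population up to an additive constant independent of $m$ and $h$ (Theorem 3).
4. **Nearly optimal communication.** In the same range, a logarithmic population can decide with almost the fewest interactions possible at any population size (Theorem 4).

## 2. Modeling: QSG on a Network

**Agent state.** Agent $i$, one of $N\ge2$, assigns probability $x_i\in[0,1]$ to label 1 and the rest to label 2. Initially every $x_i$ equals $1/2$.

**Pair selection.** At each step, independently of the past, agent $i$ listens to agent $j$ with probability $w_{ij}$. A *network* is any such fixed distribution with $w_{ii}=0$ and strongly connected support. The well-mixed model has $w_{ij}=1/(N(N-1))$.

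**Quantized communication and listener update.** We keep the biased channel and the update of [2]. For $h\ge0$, an integer $m\ge1$ and $0<\alpha<1$,
$$y\sim\frac1m\operatorname{Bin}(m,g(x_j)),\qquad g(p)=\frac{pe^h}{pe^h+1-p},\qquad x_i\leftarrow(1-\alpha)x_i+\alpha y.$$
The case $m=1$ is called *Hard* sampling.

**Macroscopic observables.** The population converges almost surely to $\mathbf 0$ or $\mathbf 1$ (Appendix A.1). Define the fixation probability and the *susceptibility* by
$$P_h=\Pr(x(t)\to\mathbf 1),\qquad \chi=\lim_{h\downarrow0}\frac{P_h-1/2}{h}.$$
Let $Q$ have off-diagonal entries $w_{ij}$ and zero row sums. The *influence* vector $\pi$ is the positive probability vector with $\pi^\top Q=0$.

## 3. Analysis and Scaling Laws

### 3.1 Balanced networks all have the same linear response

Call a network *balanced* if each agent is as likely to speak as to listen.

**Proposition 1 (Balanced baseline).** *Every balanced network has*
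$$\chi=\frac m4\Big(1+\frac{1-\alpha}{\alpha}N\Big).$$

*Proof.* See Appendix A.2.

This is a first-order analogue of the isothermal theorem [5]. For small $\alpha$, it recovers the slope $mN/(4\alpha)$ of the logistic approximation in [2].

### 3.2 Sampling noise limits amplification on every network

**Theorem 1 (Universal ceiling).** *For any network, put $\mathcal C=\min\{(2/\alpha)^{N-1},\,1/\min_i\pi_i\}$. For all $m$ and all $h\ge0$,*
$$P_h-\frac12\le\frac{3m}{4\alpha}(e^h-1)\,\mathcal C,\qquad \chi\le\frac{m}{4\alpha}\,\mathcal C.$$

*Proof.* See Appendix A.3.

Each message enters the final outcome with a random weight. Its bias contributes through the mean of that weight, and its noise through the second moment. We show that no network can make the second moment too small relative to the mean. The bound involving $\pi$ also shows that exponential amplification requires exponentially unequal influence.

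### 3.3 A graded star gains a factor $2/\alpha$ per agent

A *graded star* has a hub, numbered $0$, and leaves arranged in levels $1,\dots,L$. Level $L$ has $r$ leaves, and every other level has $n$. For a leaf $i$ in level $k$, set
$$w_{0i}=c\,\varepsilon^k,\qquad w_{i0}=c\,\varepsilon^{2k},\tag{1}$$
where $c$ normalizes the weights. Higher levels speak rarely and listen more rarely still.

**Theorem 2 (Optimal susceptibility).** *Under Hard sampling, for every $N\ge2$ and $0<\alpha<1$,*
$$\sup_w\chi=\frac{1+2(1-\alpha)(2/\alpha)^{N-1}}{4(2-\alpha)}.\tag{2}$$
*Graded stars with $n=r=1$ approach this value as $\varepsilon\to0$. For every $m$,*
$$\frac{m(1-\alpha)}{4(2-\alpha)}\Big(\frac2\alpha\Big)^{N-1}\le\sup_w\chi\le\frac m{4\alpha}\Big(\frac2\alpha\Big)^{N-1}.$$

*Proof.* See Appendix A.5.

The following heuristic explains the base and is not used in the proofs. A leaf mostly hears its own opinion echoed by faster agents, so it stays nearly committed. Occasionally a token from a slower leaf nudges it. A bias $\theta$ in the echo makes favorable nudges more frequent and unfavorable ones less frequent, which contributes $2\theta$ to the leaf's log-odds. The bias also changes the chance that a nudge grows into a full reversal, which contributes $2\theta(1-\alpha)/\alpha$. The next leaf therefore hears a bias of about $2\theta/\alpha$.

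For $\alpha=0.2$ and $m=1$, the formulas give the following values.

| $N$ | 2 | 3 | 5 | 8 |
|---|---|---|---|---|
| $4\chi$, well-mixed | 9 | 13 | 21 | 33 |
| $4\sup_w\chi$, rounded | 9.4 | 89 | 8,889 | $8.9\times10^6$ |

A well-mixed population of 800 has $4\chi=3{,}201$, so five suitably connected agents are more sensitive.

### 3.4 The optimal drift–selection crossover is logarithmic

A large derivative at $h=0$ need not imply reliable selection at a given positive bias. Here reliable selection does occur. Let $N_*$ be the least $N$ for which some network has $P_h\ge1-\delta$.

**Theorem 3 (Minimum decisive population).** *Let $0<\delta<1/2$ and $0<mh\le1$, and put $\ell=\log_{2/\alpha}(1/(mh))$. Then*
$$\ell-\log_{2/\alpha}\frac{3}{2-4\delta}\ \le\ N_*\ \le\ \ell+3+\frac{32\alpha}{1-\alpha}\ln\frac2\delta .$$

*Proof.* See Appendix A.6.

### 3.5 Small populations need few extra interactions

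Sending $\varepsilon$ to zero makes the star arbitrarily slow. Wider levels allow a fixed $\varepsilon$. Say that a network *decides by time $t$* if $\mathbb E\,x_i(s)\ge1-\delta$ for all $i$ and all $s\ge t$.

**Theorem 4 (Interaction cost).** *Let $0<\delta<1/2$ and $0<mh\le1$. Any network, of any size, that decides by time $t$ has*
$$t\ge\frac{4(1-2\delta)^2}{mh^2}.$$
*Conversely, for every $\kappa>0$ there is $C=C(\alpha,\delta,\kappa)$ such that some graded star with at most $C\ln(2/(mh))$ agents decides by time $C(mh)^{-\kappa}/(mh^2)$.*

*Proof.* See Appendix A.7.

At the well-mixed crossover $N=\alpha/(mh)$, the mean-field time $mN^2/\alpha^2$ of [2] equals $1/(mh^2)$. The predicted number of interactions therefore has the optimal order, while the population can be made exponentially smaller.

## 4. Discussion and Conclusion

Under uniform mixing, population size and bandwidth enter the crossover through their product. On the best fixed network, bandwidth still enters linearly, but each additional agent multiplies the response by about $2/\alpha$. Within QSG, a small group can therefore be governed by a very faint bias. This is useful when the bias carries evidence and harmful when it is an artifact.

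Our results concern the QSG model, and we have not tested them on LLMs. The exact supremum for $m\ge2$ remains open within the $\alpha$-dependent factor in Theorem 2. We also leave open the optimal law when all nonzero interaction rates must be comparable.

## Appendix A. Additional Theory for QSG on Networks

### A.1 Convergence and linear response

Put $f_{ij}=\pi_iw_{ij}$. Stationarity says that $f$ is a circulation: $\phi_i:=\sum_jf_{ij}=\sum_jf_{ji}$. Define
$$M=\sum_i\pi_ix_i,\qquad v_j=x_j(1-x_j),\qquad \gamma_j=g(x_j)-x_j,$$
$$u_i=\sum_jf_{ij}\Big[(x_j-x_i)^2+\frac{v_j}m\Big],$$
$$b=\alpha\sum_j\phi_jv_j,\qquad d=\alpha\sum_j\phi_j\gamma_j,\qquad q=\alpha^2\sum_i\pi_iu_i.$$
Write $\mathcal L_hF=\mathbb E_h[\Delta F\mid x]$ and $\langle F\rangle_h=\sum_{t\ge0}\mathbb E_hF(x(t))$. Then $\mathcal L_hM=d\ge0$. The quantity $q_h:=\mathbb E_h[(\Delta M)^2\mid x]$ equals $q$ when $h=0$.

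Since $\gamma_j=(e^h-1)v_j/(1+(e^h-1)x_j)=(e^h-1)x_j(1-g(x_j))$, we have
$$(1-e^{-h})b\le d\le(e^h-1)b,\qquad \gamma_j\le(e^h-1)g(x_j)(1-g(x_j)).\tag{3}$$

Couple the biased and neutral messages so that the biased one is at least as large. Their mean difference is $\gamma_j$. Since $y\mapsto(y-x_i)^2$ is 2-Lipschitz,
$$|q_h-q|\le2\alpha(\max_i\pi_i)\,d.\tag{4}$$
The same coupling gives
$$|\mathcal L_hF-\mathcal L_0F|\le2d\quad\text{if }|\partial_iF|\le2\pi_i\text{ on }[0,1]^N\text{ for all }i.\tag{5}$$

The bounded submartingale $M$ converges, and $\langle d\rangle_h\le1/2$. Also $\mathcal L_hM^2\ge q_h$, so $\langle q_h\rangle_h\le3/4$. By (4),
$$\langle q\rangle_h\le2.\tag{6}$$
Hence $q(x(t))\to0$ almost surely. By strong connectivity, the continuous function $q$ vanishes only at $\mathbf 0$ and $\mathbf 1$. Because $M$ converges, $x(t)$ converges to one of these points. In particular, $P_h-1/2=\langle d\rangle_h$.

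For a fixed network, $b$ and each $u_i$ are at most a constant times $q$. Thus
$$P_h-\tfrac12=(h+O(h^2))\langle b\rangle_h=O(h).$$
Starting the argument for (6) at time $T$ gives
$$\sum_{t\ge T}\mathbb E_hq(x(t))\le\mathbb E_h[M_T(1-M_T)]+3(P_h-\tfrac12).$$
The right side tends to zero as $h\to0$ and then $T\to\infty$. Finite-time expectations are continuous in $h$, so
$$\chi=\langle b\rangle_0.\tag{7}$$
This is the QSG form of the standard weak-selection expansion (see [8]).

### A.2 Second-moment identities and proof of Proposition 1

For a nonempty set $A$ of agents, define
$$x_A=\frac{\sum_{i\in A}\pi_ix_i}{\pi(A)},\qquad a_A=\frac{\sum_{i\in A}\pi_iu_i}{\pi(A)},\qquad S_A=\sum_{i\notin A}u_i,$$
$$F_A=\pi(A)x_A^2+\sum_{i\notin A}\pi_ix_i^2.$$
Also put $F_\varnothing=\sum_i\pi_ix_i^2$. All the functions $F_A$ vanish at $\mathbf 0$ and satisfy $0\le\partial_iF_A\le2\pi_i$. Under neutrality their expectations start at $1/4$ and tend to $1/2$, so $\langle\mathcal L_0F_A\rangle_0=1/4$.

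**Lemma 1.** *We have*
$$\mathcal L_0F_\varnothing=\frac bm-\alpha(1-\alpha)\sum_iu_i,\tag{8}$$
*and for nonempty $A$,*
$$\mathcal L_0F_A=\alpha^2a_A-\alpha(2-\alpha)S_A+2\alpha\mathcal E_A,\tag{9}$$
*where*
$$\mathcal E_A=\sum_{i\notin A}\sum_jf_{ij}\Big[\frac{v_j}m-(x_A-x_j)(x_j-x_i)\Big].$$

*Proof.* An update changes $x_i^2$ by $\alpha(y^2-x_i^2)-\alpha(1-\alpha)(y-x_i)^2$. Using $\mathbb E_0y^2=x_j^2+v_j/m$ and the circulation property gives (8).

Next,
$$\mathcal L_0\big(\pi(A)x_A^2\big)=\alpha^2a_A+2\alpha x_A\sum_{i\in A}\sum_jf_{ij}(x_j-x_i).$$
The double sum equals minus the corresponding sum over $i\notin A$. Adding the remaining terms of $F_A$ gives
$$\mathcal L_0F_A=\alpha^2(a_A+S_A)-2\alpha\sum_{i\notin A}\sum_jf_{ij}(x_A-x_i)(x_j-x_i).$$
Substitute $x_A-x_i=(x_A-x_j)+(x_j-x_i)$ to obtain (9). ∎

Put $z_i=4\alpha^2\langle u_i\rangle_0$. Summing (8) over time and using (7),
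$$\frac{4\chi}m=1+\frac{1-\alpha}\alpha\sum_iz_i.\tag{10}$$
Summing (9) with $A$ equal to the whole population gives $\sum_i\pi_iz_i=1$. A balanced network has uniform $\pi$, so $\sum_iz_i=N$. This proves Proposition 1. ∎

### A.3 Proof of Theorem 1: a determinant bound on random influence

Let $W=I+\alpha e_i(e_j-e_i)^\top$ with probability $w_{ij}$. This is the update matrix of noiseless gossip. The chain $\eta\mapsto W^\top\eta$ is Feller on the compact probability simplex, so it has a stationary law. Under that law, $\mathbb EW=I+\alpha Q$ implies $\mathbb E\eta=\pi$. Define
$$\mu=\mathbb E[\eta\eta^\top],\qquad s_i=\mu_{ii}/\pi_i.$$
The matrix $\mu$ is positive semidefinite and entrywise nonnegative, with $\mathbf 1^\top\mu=\pi^\top$ and $\mathbb E[W^\top\mu W]=\mu$. Jensen's inequality gives $s_i\ge\pi_i$.

Such second moments have been used to bound the variance of a consensus value from above [10]. We need a bound from below, and use a determinant estimate of the kind known for Lyapunov equations [11].

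**Lemma 2.** *On every network, $s_k\ge(\alpha/2)^{N-1}$ for every $k$.*

*Proof.* Put $J=-\mu Q$. Expanding $\mathbb E[W^\top\mu W]=\mu$ gives
$$J+J^\top=\alpha B,\qquad B=\sum_{i,j}f_{ij}s_i(e_j-e_i)(e_j-e_i)^\top.$$
Here $B$ is the Laplacian of a connected undirected graph with edge weights $f_{ij}s_i+f_{ji}s_j$. Let a prime denote deletion of row and column $k$. Then $B'$ is positive definite.

The Ostrowski–Taussky inequality states that a real matrix with positive definite symmetric part $\Sigma$ has determinant at least $\det\Sigma$. Indeed, such a matrix equals $\Sigma^{1/2}(I+K)\Sigma^{1/2}$ with $K$ skew-symmetric, and $\det(I+K)\ge1$. Therefore
$$\det J'\ge(\alpha/2)^{N-1}\det B'.\tag{11}$$

Let $D=\operatorname{diag}(\pi)$ and $\Lambda=-DQ$. The rows and columns of $\Lambda$ sum to zero, so all its cofactors have a common value $\tau$. By the directed matrix-tree theorem, $\tau$ is the sum of $\prod f_{ij}$ over spanning trees oriented toward $k$. In particular, $\tau>0$.

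By the undirected matrix-tree theorem, $\det B'$ is the sum of $\prod(f_{ij}s_i+f_{ji}s_j)$ over spanning trees. In each product, keep only the term that orients the tree toward $k$. Every vertex other than $k$ then has exactly one outgoing edge, so
$$\det B'\ge\tau\prod_{i\ne k}s_i.\tag{12}$$

Finally, $J=\mu D^{-1}\Lambda$ and $\mathbf 1^\top D=\mathbf 1^\top\mu$. Taking adjugates,
$$\operatorname{adj}J=\tau\mathbf 1\mathbf 1^\top\frac{D}{\det D}\operatorname{adj}\mu=\frac{\tau\det\mu}{\det D}\,\mathbf 1\mathbf 1^\top.$$
Hadamard's inequality $\det\mu\le\prod_i\mu_{ii}$ now gives $\det J'\le\tau\prod_is_i$. Combine this with (11) and (12), and cancel the common factors. ∎

Thus $\min_is_i\ge1/\mathcal C$. The case $h=0$ of the theorem is trivial, so let $h>0$ and put $F(x)=x^\top\mu x$.

A QSG step sends $x$ to $Wx+\alpha(y-x_j)e_i$, and $\mathbb EF(Wx)=F(x)$. Given the pair, the cross term $2\alpha(y-x_j)(\mu Wx)_i$ has nonnegative mean. Bounding $\mathbb E(y-x_j)^2$ below by the variance of $y$ and using (3),
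$$\mathcal L_hF\ge\frac{\alpha^2}m\sum_{i,j}f_{ij}s_i\,g(x_j)(1-g(x_j))\ge\frac{\alpha\,d}{m(e^h-1)\mathcal C}.$$
The expectation of $F$ starts at $1/4$ and tends to $P_h$. Summing over time,
$$P_h-\frac12\le\frac{m(e^h-1)\mathcal C}{\alpha}\Big(P_h-\frac14\Big).$$
Use $P_h\le1$ for the first claim, and divide by $h$ and let $h\downarrow0$ for the second. ∎

### A.4 The error term on a graded star

Assume $\zeta:=\sqrt{\varepsilon\max(n,r)}\le1/4$. The weights (1) satisfy detailed balance. For a leaf $i$ in level $k$,
$$\pi_i=\pi_0\varepsilon^{-k},\qquad f_{i0}=f_{0i}=c\pi_0\varepsilon^k=:f_i,\qquad u_i=f_i\Big[(x_0-x_i)^2+\frac{v_0}m\Big].$$
Let $A_k$ consist of the hub and levels $1,\dots,k$. Write $a_k,S_k,F_k,\mathcal E_k$ for the corresponding quantities.

Fix $1\le k\le L$ and put $\Phi=\sum_{i\notin A_k}f_i$. Summing a geometric series gives $\Phi\le2\zeta^2f_j$ for each leaf $j\in A_k$. Jensen's inequality then gives
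$$\Phi\,(x_{A_k}-x_0)^2\le2\zeta^2a_k.$$
The leaves carry at least half of $\pi(A_k)$, so also $\Phi v_0/m\le4\zeta^2a_k$. By Cauchy–Schwarz, at every state,
$$|\mathcal E_k|\le4\zeta^2a_k+\sqrt{2\zeta^2a_kS_k}\le2\zeta(a_k+S_k).\tag{13}$$

### A.5 Proof of Theorem 2: the exact supremum

Put $H=(2-\alpha)/\alpha$, so that $1+H=2/\alpha$.

*Upper bound for $m=1$.* The product $(x_A-x_j)(x_j-x_i)$ is positive only when $x_j$ lies between $x_i$ and $x_A$. In that case it is at most $x_j(1-x_j)$. Hence $\mathcal E_A\ge0$, and summing (9) over time yields
$$\min_{i\in A}z_i\le1+H\sum_{i\notin A}z_i.$$
Number the agents so that $z_1\le\dots\le z_N$, and take $A=\{k,\dots,N\}$. Then
$$1+H\sum_{i\le k}z_i\le(1+H)\Big(1+H\sum_{i<k}z_i\Big).$$
By induction,
$$\sum_{i<N}z_i\le\frac{(2/\alpha)^{N-1}-1}{H}.\tag{14}$$

The last agent obeys a stronger bound because it cannot listen to itself. Let $\omega_{ij}=x_i+x_j-2x_ix_j$. For distinct agents, this is the probability that independent Bernoulli variables with means $x_i$ and $x_j$ differ. It is therefore symmetric and satisfies the triangle inequality. Put
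$$\Omega_i=\sum_jf_{ij}\omega_{ij}=u_i+\phi_iv_i.$$
The circulation $f$ is a nonnegative combination of simple directed cycles of length at least two. On each cycle through agent $N$, bound the edge leaving $N$ by the sum of the other edges. This gives $\Omega_N\le\sum_{i<N}\Omega_i$.

Since $y\in\{0,1\}$, we have $\mathcal L_0(\pi_iv_i)=-\alpha\phi_iv_i+\alpha(1-\alpha)u_i$. The total expected change of $\pi_iv_i$ is $-\pi_i/4$, so
$$4\alpha\langle\Omega_i\rangle_0=Hz_i+\pi_i.\tag{15}$$
Thus $z_N\le\sum_{i<N}z_i+1/H$. Together with (14),
$$\sum_iz_i\le\frac{2(2/\alpha)^{N-1}-1}{H}.\tag{16}$$
Substitution into (10) gives the upper bound in (2).

*Lower bounds.* For any $m$, take the graded star with $n=r=1$ and $L=N-1$, and number each leaf by its level. By Theorem 1 and (10), the $z_i$ stay bounded as $\varepsilon\to0$. Since $\pi_k/\pi(A_k)\to1$, we get $4\alpha^2\langle a_k\rangle_0=z_k+o(1)$. Summing (9) and using (13),
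$$z_k=1+H\sum_{l>k}z_l+o(1)\qquad(1\le k\le L).$$
Hence $z_k\to(2/\alpha)^{L-k}$, and the sum over the leaves tends to $((2/\alpha)^{N-1}-1)/H$. Dropping $z_0\ge0$ in (10) gives the lower bound for general $m$. The upper bound for general $m$ is in Theorem 1.

For $m=1$, the star has $\Omega_0=\sum_{k\ge1}\Omega_k$. By (15),
$$z_0=\sum_{k\ge1}z_k+\frac{1-2\pi_0}H.$$
As $\pi_0\to0$, equality is approached in (16). ∎

### A.6 Proof of Theorem 3: amplification at finite bias

For a graded star with $\zeta\le1/4$, define
$$H_\zeta=\frac{2-\alpha-4\zeta}{\alpha+4\zeta},\qquad G=\frac{1+nH_\zeta}{1+2\zeta^2H_\zeta}>1,\qquad\beta=\frac{(1-\alpha)r}{8\alpha}.$$

**Lemma 3.** *If $0<h\le1$ and $mhG^{L-1}\ge1$, then $\Pr(M_t\le1/8)\le e^{-\beta/4}$ for every $t$. Consequently, $P_h\ge1-e^{-\beta/4}$.*

*Proof.* **Gain across one level.** Equations (9) and (13) imply
$$a_k-H_\zeta S_k\ge\frac{\mathcal L_0F_k}{\alpha(\alpha+4\zeta)}.$$
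If $p$ is the influence of one leaf in level $k$, then $\pi(A_{k-1})\le2\zeta^2p$. Therefore
$$\frac{\pi(A_k)}p\,a_k\le2\zeta^2a_{k-1}+S_{k-1}-S_k.$$
The ratio $\pi(A_k)/p$ is at least the number of leaves in level $k$. Set $Y_k=S_k+2\zeta^2a_k$. We obtain $Y_{L-1}\ge ra_L$ and, for $1\le k<L$,
$$\begin{aligned}
Y_{k-1}\ge S_k+na_k&=GY_k+\frac{G-1}{H_\zeta}(a_k-H_\zeta S_k)\\
&\ge GY_k+\frac{G-1}{\alpha(2-\alpha-4\zeta)}\,\mathcal L_0F_k.
\end{aligned}$$

**Gain across all levels.** Iterate this inequality, using $\sum_iu_i\ge Y_0$ and $q=\alpha^2a_L$. Inserting the result into (8) gives
$$\frac{b}{mG^{L-1}}\ge\mathcal L_0R+8\beta q,\tag{17}$$
where
$$R=G^{1-L}\Big[F_\varnothing+\frac{1-\alpha}{2-\alpha-4\zeta}\sum_{k=1}^{L-1}(G^k-G^{k-1})F_k\Big].$$
The coefficients in $R$ are nonnegative and sum to at most one. Thus $R(\mathbf 0)=0$ and $0\le\partial_iR\le2\pi_i$.

**An exponential supermartingale.** Let $Z=M-R/8$, so that $\frac34\pi_i\le\partial_iZ\le\pi_i$. It follows that $Z\le M$ and $Z(x(0))\ge3/8$. Since $\max_i\pi_i\le1/r$, we also have $|\Delta Z|\le|\Delta M|\le\alpha/r$.

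By the hypotheses and (3), the left side of (17) is at most $hb\le2d$. Equation (5) then gives $\mathcal L_hR\le4d-8\beta q$. Hence
$$\mathcal L_hZ\ge\frac d2+\beta q\ge\beta q_h,$$
where the last step uses (4) and $2\alpha\beta/r\le1/4$.

Now $\beta|\Delta Z|\le1/8$, and $e^{-s}\le1-s+s^2$ for $|s|\le1$. Therefore
$$\mathbb E_h[e^{-\beta\Delta Z}\mid x]\le1-\beta\mathcal L_hZ+\beta^2q_h\le1.$$
So $\mathbb E_he^{-\beta Z(x(t))}\le e^{-3\beta/8}$. Markov's inequality and $Z\le M$ give the first claim. Letting $t\to\infty$ gives the second. ∎

For the upper bound in Theorem 3, choose
$$r=\Big\lceil\frac{32\alpha}{1-\alpha}\ln\frac2\delta\Big\rceil,\tag{18}$$
so that $e^{-\beta/4}\le\delta/2$. Take $n=1$ and $L=\lfloor\ell\rfloor+2$. As $\varepsilon\to0$, we have $G\to2/\alpha$. Since $L-1>\ell$, Lemma 3 applies for small enough $\varepsilon>0$. This star has $L+r$ agents, which is within the claimed bound.

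For the lower bound, $h\le1$ implies $e^h-1\le2h$. If $P_h\ge1-\delta$, Theorem 1 gives
$$\tfrac12-\delta\le\tfrac34\,mh\,(2/\alpha)^N.$$
Taking logarithms completes the proof. ∎

### A.7 Proof of Theorem 4: the number of interactions

*Lower bound.* We use the standard coin-testing argument. For any belief $p$, Hoeffding's lemma gives
$$\mathrm{KL}\big(\mathrm{Ber}(p)\,\|\,\mathrm{Ber}(g(p))\big)=\ln(1-p+pe^h)-hp\le h^2/8.$$
By the chain rule, the divergence between the neutral and biased transcripts of $t$ interactions is at most $mth^2/8$. Pinsker's inequality bounds their total variation distance by $h\sqrt{mt}/4$. Since $\mathbb E_0x_i(t)=1/2$, deciding requires this distance to be at least $1/2-\delta$. Rearranging gives the claim.

*Upper bound.* Choose $r$ by (18), take $n\ge r$, and put $\varepsilon=1/(16n)$. Then $\zeta=1/4$ and $G\ge(1-\alpha)n/3$. Fix $n=n(\alpha,\delta,\kappa)$ large enough that $G\ge2$ and $16n\le G^{1+\kappa/2}$.

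Let $L\ge1$ be the least integer with $mhG^{L-1}\ge1$. Then $G^L\le G^2/(mh)$, and the star has $O(\ln(2/(mh)))$ agents. Also,
$$\pi_0^{-2}\le4n^2\varepsilon^{-2L}\le4n^2\Big(\frac{G^2}{mh}\Big)^{2+\kappa}.\tag{19}$$

Every leaf has $\pi_if_i=c\pi_0^2$, and $c\ge1$ because $1/c\le4\zeta^2$. With $\sigma=\max_i|x_i-x_0|$, it follows that
$$q\ge\frac{\alpha^2\pi_0^2}m(\sigma^2+v_0).$$
Hence, for every $i$,
$$M(1-x_i)\le v_0+2\sigma\le\frac{3\sqrt{mq}}{\alpha\pi_0}.$$

By (6), for each integer $t\ge1$ there is a deterministic $t_0<t$ with $\mathbb E_hq(x(t_0))\le2/t$. Split according to whether $M_{t_0}\le1/8$. Lemma 3 and Jensen's inequality give
$$\mathbb E_h[1-x_i(t_0)]\le\frac\delta2+\frac{24}{\alpha\pi_0}\sqrt{\frac{2m}t}.$$
This is at most $\delta$ for every $i$ once $t\ge4608\,m/(\alpha\delta\pi_0)^2$. By (19), that threshold is $O(m(mh)^{-2-\kappa})$.

Finally, $g(p)\ge p$ implies $\mathbb E_hx(s+1)\ge(I+\alpha Q)\mathbb E_hx(s)$ coordinatewise. The matrix $I+\alpha Q$ is stochastic, so $\min_i\mathbb E_hx_i(s)$ is nondecreasing. The bound therefore holds at all later times. ∎
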